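\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Wick}{Wick}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ot}{\otimes}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\hm}{\widehat{\mathfrak m}}
\newcommand{\hr}{\widehat{\mathfrak r}}

\begin{document}

\title{Classification of Energy-Conserving Quantum Convolutions}
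\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bosons, fermions, and qudits each carry a convolution of states, defined by a unitary and a partial trace, with its own Gaussians and its own central limit theorem. We prove a converse. Take a system with finitely many states below each energy, and a unitary on $K\ge2$ copies that conserves energy and fermion parity. Suppose that two rounds of the resulting convolution do not depend on the order of the $K^2$ inputs. Then the system consists of free bosons and free fermions over a ground space whose observables are generated by Majorana modes and a finite error group. The convolution is a beam splitter on each mode, and it multiplies characteristic functions on the group. Fock space, the canonical commutation relations, and the error group are all conclusions. The same classification holds for unbalanced convolutions that obey an exchange law and a nondegeneracy condition.

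For a qudit with zero Hamiltonian and trivial parity, two-input convolutions exist exactly in the dimensions $D\not\equiv2\pmod 4$. In odd prime dimension each of them is a convolution of Bu, Gu, and Jaffe, up to a change of basis and Clifford gates on the inputs. Already on two qutrits there is a new convolution, with a nonabelian error group. One central limit theorem, for centered even states with finite energy moments, holds for all the convolutions that we classify.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A quantum convolution merges independent states into one. A unitary acts on several copies of a system, one subsystem is kept, and the rest is discarded. Three families of such operations are known to behave like the addition of independent random variables. For bosons the unitary is a beam splitter, and repeated convolution leads to Gaussian states~\cite{CH}. For fermions it leads to quasi-free states~\cite{Hudson}. For qudits, Bu, Gu, and Jaffe~\cite{BGJ} found Clifford unitaries for which the limits are stabilizer states, and they later treated qubits by using three inputs~\cite{BGJtest}. Their aim was a common theory of continuous-variable and discrete-variable systems.

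Each of these constructions starts from given canonical variables or Weyl operators, and chooses a unitary that acts linearly on them. This leaves open whether those structures are forced. Could an anharmonic oscillator have a convolution? Could a qubit have a two-input convolution that is not Clifford? Is there a further kind of quantum Gaussian?

We answer these questions for unitaries that conserve energy, a condition that is empty for qudits. The main hypothesis expresses that a sum does not depend on the order of its terms. Convolutions involve a rescaling and are generally not associative, so the appropriate form is the \emph{exchange law}
\begin{equation}\label{eq:intro}
(\rho_1\boxtimes\rho_2)\boxtimes(\rho_3\boxtimes\rho_4)
=(\rho_1\boxtimes\rho_3)\boxtimes(\rho_2\boxtimes\rho_4)\;.
\end{equation}
All three known families satisfy it. We show that, apart from degenerate cases, it determines the structure of the Hilbert space, the Hamiltonian, and the convolution.

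Several other products of states have been studied. They include the partial swap~\cite{ADO}, the twirled products attached to a given group representation~\cite{Aniello}, and the continuous families built from Latin squares in~\cite{BCZ}. The entropy theory of the discrete convolution now includes strong subadditivity~\cite{Goodarzi}. Bauer and Lloyd~\cite{BL} showed that Clifford, free-boson, and free-fermion models are instances of one structure, namely quadratic functions on Hopf algebras. Their work takes the Hopf algebra as given. We know of no earlier theorem that derives these three theories from a convolution.

Our proof owes ideas to several sources. Quasigroups that obey \eqref{eq:intro} are affine over abelian groups, by the theorem of Toyoda, Murdoch, and Bruck~\cite{Toyoda,Murdoch,Bruck}. Proposition~\ref{prop:normal} is a linear version, proved by the argument of Eckmann and Hilton~\cite{EH}. A related statement, for commutative algebras with an idempotent whose multiplication is invertible, is~\cite[Proposition 3.12]{KT}. The division of observables into group-like and primitive ones follows the structure theory of cocommutative Hopf algebras~\cite{MM,Kostant}. We have no Hopf algebra to which that theory applies, so we give direct proofs. Araki and Woods~\cite{AW} obtained Fock space from a different hypothesis, continuous tensor factorization. The finite groups that appear are the index groups of Knill's nice error bases~\cite{Knill,KR}.

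\subsection{Main Results}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
&\bf Bosons&\bf Fermions&\bf Error group\\ \hline
\bf Observables&even modes $x$&odd modes $x$&unitaries $u_g$\\ \hline
\bf Convolution&$\sum_i s_ix^{(i)}$&$\sum_i s_ix^{(i)}$&$c(g)\bigotimes_i u_{A_ig}$\\ \hline
\bf Gaussians&quasi-free&quasi-free&stabilized by a subgroup\\ \hline
\end{tabular}
\vskip5pt
\caption{The constituents of an energy-conserving convolution.}\label{tab:main}
\end{table}

In Definition~\ref{def:conv}, a \emph{convolution} conserves energy and parity, obeys the exchange law, and is nondegenerate. Nondegeneracy means that no part of an input is ignored when the other inputs lie in the ground space. It is automatic if the operation is commutative. All systems have finitely many states below each energy.

\begin{enumerate}[(1)]
\item Theorem~\ref{thm:main} shows that every convolution is made of the constituents in Table~\ref{tab:main}, and that the Hamiltonian is free. No commutation relations or group structure are assumed.

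\item For qudits obeying the exchange law, nondegeneracy is equivalent to the inequality $H(\rho\boxtimes\sigma)\ge\max\{H(\rho),H(\sigma)\}$ for the von Neumann entropy (Theorem~\ref{thm:qudit}). In odd prime dimension, the two-input convolutions are those of~\cite{BGJ}, up to a change of basis and Clifford gates (Corollary~\ref{cor:prime}).

\item Theorem~\ref{thm:dim} determines the dimensions in which a qudit has a convolution, or a commutative convolution, for each number of inputs.

\item A two-qudit gate that satisfies this entropy inequality, and for which $U_{12}U_{34}$ commutes with $U_{13}U_{24}$, is Clifford in a suitable basis (Theorem~\ref{thm:cliff}). The hypotheses do not mention Pauli operators.

\item Theorem~\ref{thm:clt} is a central limit theorem in moments for every convolution. It applies to centered even states with finite energy moments.

\item Proposition~\ref{prop:exotic} gives convolutions with nonabelian error group. Their unitaries are not Clifford in any local bases.
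\end{enumerate}

\section{Preliminaries}\label{sec:pre}

\begin{Def}[\bf System]
A system is a Hilbert space $\cH$ with a Hamiltonian $h\ge0$ and a parity $\Gamma=\Gamma^\dag=\Gamma^{-1}$ that commutes with $h$. We require that $0$ is an eigenvalue of $h$, and that every bounded interval has a finite-dimensional spectral subspace. A qudit is a system with $h=0$ and $\Gamma=I$, of any finite dimension.
\end{Def}

Let $P_E$ project onto the eigenspace $\cH_E$ of energy $E$. Put $D=\dim\cH_0$ and $\tau=D^{-1}\Tr$. An operator is even or odd if it commutes or anticommutes with $\Gamma$. In a composite system, energies add and parities multiply. Tensor products and permutations of operators and functionals follow the fermionic sign rule, and the words \emph{symmetric} and \emph{commutative} have their graded meaning. We write $[x,y\}$ for the graded commutator, and $x^{(i)}$ for $x$ acting on the $i$-th factor. Thus $[x^{(i)},y^{(j)}\}=0$ if $i\ne j$. No signs occur when $\Gamma=I$.

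Define the algebraic direct sums
\[
\cK=\bigoplus_{E,F}\cK_{E,F}\;,\qquad \cS=\bigoplus_{E,F}\cS_{E,F}\;,\qquad
\cK_{E,F}=P_E\cB(\cH)P_F\;,\qquad \cS_{E,F}=\cK_{E,F}^{*}\;.
\]
The space $\cS$ is spanned by the states supported on finitely many energy levels. We call $(E,F)$ the \emph{bidegree}, $E+F$ the \emph{degree}, and $E-F$ the \emph{frequency}. The part $\cS^{\le m}$ of degree at most $m$ is finite-dimensional. We abbreviate $\cS_0=\cS_{0,0}$, and we give $\cK$ the inner product $\tau(x^\dag y)$.

Let $\cA$ be the $*$-algebra of operators on the algebraic sum $\bigoplus_E\cH_E$ that have only finitely many frequencies. These operators may be unbounded. They are exactly the linear functionals on $\cS$ that vanish on all but finitely many frequencies, and we write $x(f)=f(x)$.

\begin{Def}[\bf Key unitary]
Let $K\ge2$. A key unitary is a unitary $U:\cH^{\ot K}\to\cH\ot\cH'$, with $\cH'$ another system, that intertwines the total energies and the total parities. Put
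\[
\Delta(x)=U^\dag(x\ot I)U\;,\qquad \mu(f_1,\dots,f_K)=(f_1\ot\cdots\ot f_K)\circ\Delta\;.
\]
\end{Def}

On even states, $\mu$ is the operation
\[
\boxtimes(\rho_1,\dots,\rho_K)=\Tr_{\cH'}\big[U(\rho_1\ot\cdots\ot\rho_K)U^\dag\big]\;.
\]
For a qudit, every unitary on $\cH^{\ot K}$ is a key unitary.

\begin{Def}[\bf Convolution]\label{def:conv}
A key unitary defines a convolution if it has the following two properties.
\begin{enumerate}
\item[(E)] Exchange law. For every $K\times K$ array $(f_{ij})$ in $\cS$, the product
\begin{equation}\label{eq:two}
\mu\big(\mu(f_{11},\dots,f_{1K}),\dots,\mu(f_{K1},\dots,f_{KK})\big)
\end{equation}
is unchanged when any one pair of entries $f_{ij},f_{ji}$ is exchanged.
\item[(N)] Nondegeneracy. For each $i$ and each nonzero $f\in\cS$, there are $b_j\in\cS_0$ such that $\mu(b_1,\dots,b_{i-1},f,b_{i+1},\dots,b_K)\ne0$.
\end{enumerate}
A key unitary is commutative if $\mu$ is symmetric. It is order-independent if \eqref{eq:two} is symmetric in all $K^2$ entries.
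\end{Def}

An order-independent key unitary obeys (E). It is also commutative, as one sees by permuting the rows and using that $\Delta^{\ot K}$ is injective.

Let $P_r'$ be the energy projections of $\cH'$. If $x\in\cK_{E,F}$, then $U^\dag(x\ot P_r')U$ has bidegree $(E+r,F+r)$. Hence $\mu$ maps $\cS^{\ot K}$ to $\cS$, adds frequencies, and does not raise the total degree. Its degree-preserving part $\widehat\mu$ is the transpose of
\begin{equation}\label{eq:hat}
\hD:\cK\to\cK^{\ot K}\;,\qquad \hD(x)=U^\dag(x\ot P_0')U\;.
\end{equation}
This is a $*$-homomorphism with $\hD(P_0)=P_0^{\ot K}$. Since $P'_0$ has rank $D^{K-1}$, it multiplies ranks by $D^{K-1}$, it preserves $\tau$, and it is an isometry. In particular $\widehat\mu$ is onto. The map $\widehat\mu$ agrees with $\mu$ on $\cS_0$, and it inherits (E) and commutativity from $\mu$.

\section{The structure of a quantum convolution}\label{sec:main}

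\begin{thm}[\bf Classification of convolutions]\label{thm:main}
A key unitary defines a convolution if and only if the following hold.
\begin{enumerate}[(1)]
\item The Hilbert space is $\cH=\cF\ot\cH_0$, where $\cF$ is the Fock space of an at most countable, possibly empty, family of even bosonic modes and odd fermionic modes $a_k$. The Hamiltonian is $h=\sum_k\nu_ka_k^\dag a_k$, with all $\nu_k>0$.

\item There are odd Majorana operators $\gamma_1,\dots,\gamma_r$ on the factor $\cH_0$, with $r\ge0$, and a projective unitary representation $g\mapsto u_g$ of a finite group $G$ on $\cH$. Each $u_g$ is even, commutes with $h$, and normalizes the span $W$ of the $a_k,a_k^\dag,\gamma_l$. Let $\gamma_\Lambda$ be the ordered product over $\Lambda\subseteq\{1,\dots,r\}$. The restrictions of the $u_g\gamma_\Lambda$ to the ground space form an orthonormal basis of $\cB(\cH_0)$.

\item There are commuting automorphisms $A_1,\dots,A_K$ of $G$ and phases $c(g)$ such that
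\begin{equation}\label{eq:group}
\Delta(u_g)=c(g)\,u_{A_1g}\ot\cdots\ot u_{A_Kg}\;.
\end{equation}
The space $W$ has a basis, made of the $a_k$, the $a_k^\dag$, and $r$ complex combinations of the $\gamma_l$, each of whose elements satisfies
\begin{equation}\label{eq:modes}
\Delta(x)=\sum_{i=1}^Ks_i(x)\,x^{(i)}\;,\qquad s_i(x)\ne0\;,\qquad\sum_{i=1}^K|s_i(x)|^2=1\;.
\end{equation}
\end{enumerate}
Every commutative key unitary that obeys {\rm(E)} is a convolution. In particular, {\rm(1)--(3)} hold for every order-independent key unitary.
\end{thm}

The proof first makes $\cS$ into a commutative algebra. The characters of $\cS_0$ then give the error group, and their tangent vectors give the modes. A dimension count shows that nothing else is present.

\subsection{Cancellation}

\begin{lem}\label{lem:polar}
Let $V$ and $Y$ be graded vector spaces with $\dim V=N$. Suppose that $\theta:V^{\ot m}\ot Y\to V$ is onto and is symmetric in its first $m>2N$ arguments. Then there is an even $b\in V$ such that $\theta$ remains onto when its first argument is fixed to be $b$.
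\end{lem}

\begin{proof}
For even $b$, let $\partial_b$ insert $b$ into the first argument of a form. These operations commute. Suppose that a nonzero form $\Phi$ is symmetric in more than $N$ arguments. It is nonzero on some tuple of homogeneous basis vectors. The odd vectors among these arguments are distinct, so at least one vector is even. Thus $\partial_b\Phi=0$ only for $b$ in a proper subspace of the even part of $V$.

The forms $f\circ\theta$, for $f\in V^*$, make up a space of dimension $N$. If the lemma fails, then each $\partial_b$ kills a nonzero form in this space. For $k=0,\dots,N$, choose $b_k$ so that
\[
\partial_{b_k}\cdots\partial_{b_{j+1}}\Phi_j\ne0\qquad\text{for all }j<k\;,
\]
and then choose $\Phi_k\ne0$ in the space with $\partial_{b_k}\Phi_k=0$. Each choice of $b_k$ has to avoid only finitely many proper subspaces. The operator $\partial_{b_N}\cdots\partial_{b_{j+1}}$ kills $\Phi_{j+1},\dots,\Phi_N$ but not $\Phi_j$. So the $N+1$ forms are linearly independent, which is impossible.
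\end{proof}

A tuple $(b_1,\dots,b_K)$ of even elements of $\cS_0$ has $K$ \emph{slot maps}
\[
f\mapsto\mu(b_1,\dots,b_{i-1},f,b_{i+1},\dots,b_K)\;.
\]
They preserve parity, frequency, and each $\cS^{\le m}$. We call the tuple \emph{regular} if all its slot maps are injective, and hence bijective.

\begin{lem}[\bf Cancellation]\label{lem:cancel}
Assume {\rm(E)}. If $\mu$ is commutative, then {\rm(N)} holds. If {\rm(N)} holds, then a regular tuple exists.
\end{lem}

\begin{proof}
Let $\mu_n$ be the product after $n$ rounds. Label its $K^n$ inputs by words of length $n$, with the first letter giving the slot in the last round. By (E), one may exchange the subtrees whose words begin with $ij$ and $ji$. The same holds for $\widehat\mu_n$.

Suppose that $\mu$ is commutative. Then $\widehat\mu_n$ is symmetric in all its inputs. Indeed, by induction it is symmetric within each of the $K$ main subtrees. The exchange $12\leftrightarrow21$ conjugates the transposition of $11w$ and $12w$ into that of $11w$ and $21w$, and the main subtrees can be permuted.

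Now fix $m$, and let $V$ be the quotient of $(\cS,\widehat\mu)$ by the terms of degree greater than $m$. Choose $n$ with $K^{n-1}>2\dim V$. Applying Lemma~\ref{lem:polar} repeatedly, fill all inputs of the first $K-1$ main subtrees with even elements, while keeping $\widehat\mu_n$ onto. This gives even $b_j\in V$ for which $\widehat\mu(b_1,\dots,b_{K-1},\cdot)$ is bijective on $V$. The map is triangular with respect to degree. Its diagonal part is $\widehat\mu(b_1^0,\dots,b^0_{K-1},\cdot)$, where $b_j^0$ is the component in $\cS_0$. This is also the diagonal part of $\mu(b_1^0,\dots,b^0_{K-1},\cdot)$, which is therefore injective on $\cS^{\le m}$. Since $m$ is arbitrary, (N) holds.

Next assume (N). We claim that $\mu_n$ is symmetric in the $n$ inputs $p_a=1^a\,2\,1^{n-1-a}$, where $0\le a<n$. For $n=2$ this is (E). For $n\ge3$, induction gives symmetry in $p_1,\dots,p_{n-1}$. The exchange $12\leftrightarrow21$ conjugates the transposition $(p_1\,p_2)$ into $(p_0\,p_2)$, which proves the claim.

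Take $n>2\dim\cS_0$. Lemma~\ref{lem:polar} gives an even $b\in\cS_0$ and a position $j_1\cdots j_n$ with the following property. The values of $\mu_n$, with $b$ in that position and elements of $\cS_0$ elsewhere, span $\cS_0$.

For a parity-graded subspace $C\subseteq\cS$, let $R_jC$ be the span of the products with an element of $C$ in slot $j$ and elements of $\cS_0$ elsewhere. Thus $R_{j_1}\cdots R_{j_n}(\C b)=\cS_0$. Transposing an array whose $j$-th column lies in $C_1\times\cdots\times C_K$ shows that
\[
\mu(C_1,\dots,C_K)=0\quad\Longrightarrow\quad\mu(R_jC_1,\dots,R_jC_K)=0\;.
\]
Suppose that $\mu(b,\dots,f,\dots,b)=0$. We may take $f$ to have definite parity. Applying the implication $n$ times gives
\[
\mu\big(\cS_0,\dots,R_{j_1}\cdots R_{j_n}(\C f),\dots,\cS_0\big)=0\;.
\]
Now $n+1$ applications of (N) give $f=0$. So $(b,\dots,b)$ is regular.
\end{proof}

From here until the converse part of the proof of Theorem~\ref{thm:main}, we assume (E) and (N).

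\subsection{A commutative algebra of states}

\begin{prop}[\bf Normal form]\label{prop:normal}
The space $\cS$ has a commutative associative product with unit $e\in\cS_0$. The product adds parities and frequencies, and does not raise the total degree. Moreover
\begin{equation}\label{eq:normal}
\mu(f_1,\dots,f_K)=\kappa\,\alpha_1(f_1)\cdots\alpha_K(f_K)\;,
\end{equation}
where $\kappa$ is an even invertible element of $\cS_0$. The $\alpha_i$ are commuting algebra automorphisms that preserve parity, frequency, and each $\cS^{\le m}$.
\end{prop}

\begin{proof}
Let $X$ be the even part of $\cS_0$. Regularity of a tuple in $X^K$ means that countably many determinants do not vanish. By Lemma~\ref{lem:cancel}, these determinants are nonzero polynomials, and $\mu:X^K\to X$ is onto. Countably many nonzero complex polynomials have a common point where none vanishes. We can therefore choose an array $(b_{ij})$ in $X$ for which every row, every column, the tuple of row products, and the tuple of column products are regular.

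Let $e$ be the product \eqref{eq:two} of this array. Let $T_i$ and $T_j'$ be the slot maps of the tuples of row products and of column products. Let $L_{ij}$ be the map obtained from \eqref{eq:two} by varying only the entry $(i,j)$. It is bijective, and $L_{ij}b_{ij}=e$. Define
\[
\begin{aligned}
m(y)&=\mu(T_1^{-1}y_1,\dots,T_K^{-1}y_K)\;,&
m_i(y)&=T_i\,\mu(L_{i1}^{-1}y_1,\dots,L_{iK}^{-1}y_K)\;,\\
m'(y)&=\mu(T_1'^{-1}y_1,\dots,T_K'^{-1}y_K)\;,&
m'_j(y)&=T'_j\,\mu(L_{1j}^{-1}y_1,\dots,L_{Kj}^{-1}y_K)\;.
\end{aligned}
\]
If all arguments but one equal $e$, each of these operations returns the remaining argument. For the $m'_j$, this uses that (E) allows us to transpose the array. Transposition also gives, with the sign rule,
\begin{equation}\label{eq:EH}
m\big(m_1(y_{1\bullet}),\dots,m_K(y_{K\bullet})\big)=\pm\, m'\big(m'_1(y_{\bullet1}),\dots,m'_K(y_{\bullet K})\big)\;.
\end{equation}
Set all entries outside row $i$ equal to $e$ to get $m_i=m'$. Column $j$ gives $m_j'=m$, and the diagonal gives $m=m'$.

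Put $yz=m(y,z,e,\dots,e)$. The upper left $2\times2$ block of \eqref{eq:EH} gives
\[
(y_{11}y_{12})(y_{21}y_{22})=\pm(y_{11}y_{21})(y_{12}y_{22})\;.
\]
Since $e$ is a unit, the product is commutative and associative. The first two columns give $m(y_1z_1,\dots,y_Kz_K)=\pm m(y)m(z)$, and hence $m(y)=y_1\cdots y_K$. Therefore $\mu(f_1,\dots,f_K)=\prod_jT_jf_j$.

Fix $i$ and put $Q_j=L_{ij}T_j^{-1}$. The equality $m_i=m$ says that
\[
T_i(y_1\cdots y_K)=\prod_jQ_jy_j\;.
\]
In particular $T_iy=(Q_jy)\prod_{l\ne j}Q_le$ for each $j$. As $T_i$ maps $\cS_0$ onto itself, each $Q_le$ is invertible in $\cS_0$. So is $T_ie=\prod_lQ_le$. Define
\[
\alpha_i(y)=(T_ie)^{-1}T_iy=(Q_je)^{-1}Q_jy\;,
\]
where the second expression holds for every $j$. Then $\alpha_i$ is multiplicative and bijective. This proves \eqref{eq:normal} with $\kappa=\prod_iT_ie$.

The assertions about the gradings follow from those for $\mu$ and the slot maps. Finally, apply (E) to an array with a single entry different from $e$. This gives $\alpha_i\alpha_j=\alpha_j\alpha_i$.
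\end{proof}

Let $\hS$ be $\cS$ with the degree-preserving part of this product. It is a bigraded commutative algebra with degree-zero part $\cS_0$. The degree-preserving parts $\widehat\alpha_i$ of the $\alpha_i$ are automorphisms of $\hS$, and \eqref{eq:normal} holds for $\widehat\mu$ and the $\widehat\alpha_i$.

\subsection{The error group on the ground space}

Let $\chi_g$, for $g$ in a finite set $G$, be the characters of the algebra $\cS_0$. They are even, since odd elements are nilpotent. We regard them as operators on $\cH_0$. Let $e_g\in\cS_0$ be the corresponding primitive idempotents. Define commuting permutations $A_i$ of $G$ by $\chi_g\circ\alpha_i=\chi_{A_ig}$. Then
\begin{equation}\label{eq:char}
\hD(\chi_g)=\chi_g(\kappa)\,\chi_{A_1g}\ot\cdots\ot\chi_{A_Kg}\;.
\end{equation}

\begin{lem}\label{lem:ground}
A nonzero even operator $x$ on $\cH_0$ is a multiple of some $\chi_g$ if and only if $\hD(x)$ is a tensor product of even operators. One can write $\chi_g=t_gv_g$ with $t_g\in\C$ and $v_g$ unitary on $\cH_0$. The set $G$ is a group for which $v$ is a projective representation, $v_1=P_0$, and the $A_i$ are automorphisms.
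\end{lem}

\begin{proof}
Suppose that $\hD(x)$ is such a tensor product. By \eqref{eq:normal}, there are even functionals $y,y'$ with $x(f_1f_2)=y(f_1)y'(f_2)$. Substituting $e$ shows that $x(e)\ne0$ and that $x/x(e)$ is a character. The converse is \eqref{eq:char}.

Put $y_g=\chi_g^\dag\chi_g/\tau(\chi_g^\dag\chi_g)$. Since $\hD$ preserves $\tau$, we have $\hD(y_g)=\bigotimes_iy_{A_ig}$. Hence $\tau(y_g^2)=\prod_i\tau(y_{A_ig}^2)$. Multiplying over $g$ shows that $\Pi=\prod_g\tau(y_g^2)$ satisfies $\Pi=\Pi^K$. Each factor is at least $1$, with equality only if $y_g=P_0$. So every $\chi_g$ is a multiple of a unitary $v_g$.

By the first assertion, each product $v_gv_{g'}$ is a multiple of some $v_{g''}$. Distinct characters are not proportional. Thus $G$ is a finite subset of the projective unitary group that is closed under multiplication, and so it is a group. Choose $v_1=P_0$. Comparing tensor factors in $\hD(v_gv_{g'})$ shows that each $A_i$ is a homomorphism.
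\end{proof}

We now have $\hD(v_g)=c(g)\bigotimes_iv_{A_ig}$, where $c(g)=\chi_g(\kappa)\,t_g^{-1}\prod_it_{A_ig}$ is a phase.

\subsection{Tangent vectors}

Extend $\chi_g$ by zero to a character of $\hS$, and call its kernel $\hm_g$. Put $\hr=\bigcap_g\hm_g$. This ideal is nilpotent modulo the terms of degree greater than any fixed $m$. Consequently, $e_g\hS$ is generated by homogeneous lifts of a basis of $\hm_g/\hm_g^2$. Also $\hr/\hr^2=\bigoplus_g\hm_g/\hm_g^2$.

Let $\cT_g\subseteq\cK$ be the annihilator of $\hm_g^2$, and let $\cT_g^\circ$ be the orthogonal complement of $v_g$ in $\cT_g$. In each bidegree and parity, $\cT_g^\circ$ is dual to $\hm_g/\hm_g^2$. Define
\[
\Sigma=\Big\{s\in\C^K:\ s_i\ne0\text{ for all }i,\ \ \sum_i|s_i|^2=1\Big\}\;.
\]
A coordinatewise product of two or more points of $\Sigma$ has Euclidean norm less than $1$.

\begin{lem}\label{lem:tangent}
\begin{enumerate}[(1)]
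\item An element $x\in\cK$ lies in $\cT_g$ if and only if
\begin{equation}\label{eq:tangent}
\hD(x)=\sum_{i}v_{A_1g}\ot\cdots\ot x_i\ot\cdots\ot v_{A_Kg}
\end{equation}
for some $x_i\in\cK$. For $x\in\cT_g^\circ$ one can take $x_i=c(g)S_ix$, where $S_i:\cT_g^\circ\to\cT^\circ_{A_ig}$ is a bijection that preserves bidegree and parity.
\item In each bidegree and parity, $\cT_1^\circ$ has an orthonormal basis of joint eigenvectors of the $S_i$. The joint eigenvalues lie in $\Sigma$.
\item The eigenvalues of $\widehat\alpha_1$ on $\hr$ have modulus less than $1$. The joint eigenvalues of the $\widehat\alpha_i$ on $\hm_1/\hm_1^2$ lie in $\Sigma$. Those on $e_1\hm_1$ are products of one or more points of $\Sigma$.
\item The space $\cT_1$ has no nonzero element of bidegree $(E,F)$ with $E,F>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The products $\widehat\mu(f_1,\dots,f_K)$ with $f_1\in\hm_{A_1g}$ and $f_2\in\hm_{A_2g}$ span $\hm_g^2$. An element satisfying \eqref{eq:tangent} kills all these products.

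Conversely, an element of $\cT_g$ is a multiple of $\chi_g$ plus a derivation at $\chi_g$. The Leibniz rule applied to \eqref{eq:normal} gives
\[
\hD(x)=\lambda\bigotimes_iv_{A_ig}+c(g)\sum_iv_{A_1g}\ot\cdots\ot S_ix\ot\cdots\ot v_{A_Kg}
\]
for some scalar $\lambda$. Here $S_ix\in\cT_{A_ig}^\circ$ equals $(t_g/t_{A_ig})\,x\circ\widehat\alpha_i$ modulo $v_{A_ig}$. If $x\perp v_g$, then $\lambda=0$, because $\hD$ is an isometry.

On the external orthogonal sum $\bigoplus_g\cT_g^\circ$, the $S_i$ are thus simultaneously similar to the transposes of the $\widehat\alpha_i$ on $\hr/\hr^2$. In particular they commute and are bijective. The terms in the last display are orthogonal, so
\begin{equation}\label{eq:sphere}
\sum_i\|S_ix\|^2=\|x\|^2\;.
\end{equation}

(2) By \eqref{eq:sphere} and bijectivity, every joint eigenvalue lies in $\Sigma$. Put the $S_i$ simultaneously in triangular form in an orthonormal basis. The $j$-th diagonal entries form a joint eigenvalue, so their squared moduli sum to $1$. By \eqref{eq:sphere}, the same is true of all the entries in the $j$-th columns. Hence the off-diagonal entries vanish.

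(3) Equation \eqref{eq:sphere} and injectivity of $S_2$ give $\|S_1x\|<\|x\|$ for $x\ne0$. So the eigenvalues of $\widehat\alpha_1$ on $\hr/\hr^2$ have modulus less than $1$. The eigenvalues on $\hr^k/\hr^{k+1}$ are products of $k$ of these. The same reasoning on $e_1\hm_1$, together with (2), gives the other claims.

(4) Otherwise choose a nonzero such $x$ of least rank. With $g=1$, the terms of \eqref{eq:tangent} have mutually orthogonal ranges and mutually orthogonal supports, because $E,F>0$. Comparing ranks gives $\operatorname{rank}x=\sum_i\operatorname{rank}S_ix\ge K\operatorname{rank}x$, a contradiction.
\end{proof}

\subsection{Extension to all energies}

So far we have used $\hD$, which describes the case in which no energy is discarded. We now pass to $\Delta$. The maps $\alpha_i$ are triangular, so they have the same joint eigenvalues as the $\widehat\alpha_i$, with the same multiplicities, on each $\cS^{\le m}$. The same holds on $e_1\cS^{\le m}$.

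\begin{prop}\label{prop:liftgroup}
The representation $v$ extends to a projective representation $u$ by even unitaries on $\cH$ that commute with $h$ and satisfy \eqref{eq:group}. Moreover $u_1=I$.
\end{prop}

\begin{proof}
Let $J\subseteq\cS$ be the sum of the generalized eigenspaces of $\alpha_1$ with eigenvalues of modulus less than $1$. The map $\alpha_1$ permutes the $e_g$. By Lemma~\ref{lem:tangent}(3),
\[
\cS=\operatorname{span}\{e_g\}\oplus J\;.
\]
Generalized eigenvalues multiply under products, so $J$ is an ideal. It is invariant under all the $\alpha_i$, and it is graded by parity and frequency. The coefficient of $e_g$ is therefore a character $\widetilde\chi_g$ of $\cS$. This character extends $\chi_g$, is even, has frequency zero, and satisfies $\widetilde\chi_g\circ\alpha_i=\widetilde\chi_{A_ig}$. Put $u_g=\widetilde\chi_g/t_g\in\cA$. Then \eqref{eq:group} follows from \eqref{eq:normal}.

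We need a uniqueness statement. Consider a family of even operators $y$ of frequency zero with $yP_0=P_0$, such that each $\Delta(y)$ is a tensor product of members of the family. We claim that every member is $I$. If not, let $E>0$ be the least energy at which some $x=(y-I)P_E$ is nonzero. At total energy $E$, the operator $\Delta(y)-I$ equals $\hD(x)$. Expanding the tensor product at that energy gives an expression of the form \eqref{eq:tangent} with $g=1$. So $x\in\cT_1$ has bidegree $(E,E)$, contrary to Lemma~\ref{lem:tangent}(4).

Apply the claim to $\{u_1\}$ and to $\{u_g^\dag u_g\}$. This gives $u_1=I$, and shows that $u_g$ is unitary on every $\cH_E$. Finally apply it to the operators $u_{gg'}^\dag u_gu_{g'}$, each divided by its scalar value on $\cH_0$. The scalar in front of each tensor product is $1$, as one sees on the ground space. Hence $u$ is a projective representation.
\end{proof}

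Let $\mathfrak m=\ker\widetilde\chi_1\subset\cS$. The computation in Lemma~\ref{lem:tangent}(1) shows that $x\in\cA$ kills $\mathfrak m^2$ if and only if $\Delta(x)=\sum_ix_i^{(i)}$ for some $x_i\in\cA$. Let $W$ be the space of such $x$ with $\tau(P_0xP_0)=0$. It is closed under adjoints and is graded by parity and frequency. Write $W_\nu$ for its part of frequency $\nu$. For $x\in W$, the same computation gives
\[
\Delta(x)=\sum_i(S_ix)^{(i)}
\]
with unique $S_ix\in W$. These maps $S_i$ preserve both gradings and commute with adjoints.

\begin{prop}\label{prop:liftmodes}
For $\nu\ge0$, the map $x\mapsto xP_0$ is a bijection from $W_\nu$ onto the part of $\cT_1^\circ$ of bidegree $(\nu,0)$. It intertwines the $S_i$.
\end{prop}

\begin{proof}
We have $\Delta(x)P_0^{\ot K}=\hD(xP_0)$. So the map has the stated target and intertwines the $S_i$. In particular its kernel is invariant under the $S_i$.

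Suppose that the kernel is nonzero. Let $F>0$ be least such that $xP_F\ne0$ for some $x$ in the kernel. Restrict $\Delta(x)=\sum_i(S_ix)^{(i)}$ to total input energy $F$. The result is \eqref{eq:tangent} for $xP_F$, with $g=1$. Since $xP_F$ has bidegree $(F+\nu,F)$, this contradicts Lemma~\ref{lem:tangent}(4).

To prove surjectivity, let $\cS_<\subseteq e_1\cS$ be the sum of the joint generalized eigenspaces of the $\alpha_i$ whose eigenvalue has Euclidean norm less than $1$. Put
\[
\cN=(e-e_1)\cS\oplus\cS_<\;.
\]
This space is graded by frequency. We have $\mathfrak m=(e-e_1)\cS\oplus e_1J$, and the joint eigenvalues on $e_1J$ are products of one or more points of $\Sigma$. Hence $\mathfrak m^2\subseteq\cN$.

On $\cS_{\nu,0}$, the maps $\alpha_i$ and multiplication by $e_1$ agree with their degree-preserving parts, since there is no lower degree of frequency $\nu$. The joint eigenvalues on $\hS/\hm_1^2$ all have norm at least $1$, and $(e-e_1)\hS\subseteq\hm_1^2$. It follows that $\cN\cap\cS_{\nu,0}\subseteq\hm_1^2$.

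Thus each $y\in\cT_1^\circ$ of bidegree $(\nu,0)$ kills $\cN\cap\cS_{\nu,0}$. Extend $y$ from $\cS_{\nu,0}$ to a linear functional $x$ on $\cS$ that kills $\cN$ and all other frequencies. Then $x\in W_\nu$ and $xP_0=y$.
\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion of the theorem follows from Lemma~\ref{lem:cancel}. Assume (E) and (N).

\emph{Commutation relations.} By Proposition~\ref{prop:liftmodes} and Lemma~\ref{lem:tangent}(2), each $W_\nu$ with $\nu\ge0$ has a basis of joint eigenvectors of definite parity. The basis is orthonormal for $\tau(P_0x^\dag yP_0)$, and its eigenvalues lie in $\Sigma$. Taking adjoints gives bases for $\nu<0$. This proves \eqref{eq:modes}.

If $x,y$ are basis vectors, then
\[
\Delta([x,y\})=\sum_is_i(x)s_i(y)\,[x,y\}^{(i)}\;.
\]
Subtracting a scalar from $[x,y\}$ gives an element of $W$ on which $S_i$ acts by $s_i(x)s_i(y)$. This tuple is not in $\Sigma$, so the element is zero. Thus every graded commutator in $W$ is a scalar. In particular it vanishes unless the two frequencies sum to zero.

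Call the basis vectors of positive frequency $a_k^\dag$, and their frequencies $\nu_k$. Since $a_kP_0=0$, evaluation on the ground space gives
\[
[a_k,a_l^\dag\}=\delta_{kl}I\;,\qquad[a_k,a_l\}=0\;.
\]
These are the canonical commutation and anticommutation relations. Applying the $a_k^\dag$ to $\cH_0$ therefore gives an isometric, energy-preserving embedding of $\cF\ot\cH_0$ into $\cH$. Writing $\cF_E$ for the part of $\cF$ of energy $E$, we get
\begin{equation}\label{eq:count1}
D\dim\cF_E\le\dim\cH_E\;.
\end{equation}

\emph{Modes of frequency zero.} Suppose that $W_0$ has a nonzero even element. Choose a nonzero even self-adjoint $x\in W_0$ with the fewest distinct eigenvalues on $\cH_0$. It has at least two, since its restriction is nonzero and traceless. The spectrum of $\Delta(x)$ on $\cH_0^{\ot K}$ is that of $x$ on $\cH_0$. It is also the sumset of the spectra of the $S_ix$, and this sumset has more elements. The contradiction shows that $W_0$ is odd. A self-adjoint orthonormal basis $\gamma_1,\dots,\gamma_r$ of $W_0$ consists of Majorana operators, and the $\gamma_\Lambda$ are orthonormal on $\cH_0$.

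\emph{Orthogonality.} Conjugation by $u_g$ preserves $W$, by \eqref{eq:group} and the definition of $W$. We claim that
\[
\tau(v_gx_1\cdots x_m)=0\qquad\text{for }g\ne1\text{ and }x_j\in W_0\;.
\]
For $m=0$, we have $|\tau(v_g)|=\prod_i|\tau(v_{A_ig})|$. The maximum $M$ of these numbers over $g\ne1$ satisfies $M<1$ and $M\le M^K$, so $M=0$. For $m>0$, apply $\hD$ and expand. Every term is a tensor product of operators of the same form, with $g$ replaced by $A_ig\ne1$. Some factor contains fewer than $m$ modes, so the claim follows by induction. Thus the $v_g\gamma_\Lambda$ are orthonormal, and
\begin{equation}\label{eq:count2}
2^r|G|\le D^2\;.
\end{equation}

\emph{Completeness.} By Lemma~\ref{lem:tangent}(1), right multiplication by $v_g^\dag$ identifies the parts of $\cT_g^\circ$ and $\cT_1^\circ$ of bidegree $(\nu,0)$, and it preserves parity. Hence the generators of $e_g\hS$ with second degree zero can be chosen as follows. There are $r$ odd generators of bidegree $(0,0)$, and one generator of bidegree $(\nu_k,0)$ with the parity of $a_k$ for each $k$. Monomials in them span $e_g\cS_{E,0}$. Together with \eqref{eq:count2} and \eqref{eq:count1}, this gives
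\[
D\dim\cH_E=\dim\cS_{E,0}\le|G|\,2^r\dim\cF_E\le D^2\dim\cF_E\le D\dim\cH_E\;.
\]
Equality holds throughout. So the Fock embedding is onto. Taking $E=0$ shows that the $v_g\gamma_\Lambda$ form a basis. This proves (1)--(3).

\emph{The converse.} Assume (1)--(3), and let $\cA_0$ be the algebra spanned by the $u_gx_1\cdots x_m$ with $x_j\in W$. This algebra separates $\cS$. Indeed, let $(E,F)$ be a bidegree of largest degree in which $f\in\cS$ is nonzero. Consider the products $p^\dag u_g\gamma_\Lambda q$, where $p$ and $q$ are monomials in the $a_k$ that lower the energy by $E$ and $F$. Their blocks of bidegree $(E,F)$ span $\cK_{E,F}$, and their other blocks have larger degree. So $f$ is nonzero on one of them.

The homomorphism $\Delta^{\ot K}\circ\Delta$ sends a basis mode $x$ to $\sum_{i,j}s_i(x)s_j(x)x^{(ij)}$. It sends $u_g$ to a multiple of $\bigotimes_{i,j}u_{A_jA_ig}$. Both are invariant under the exchanges in (E), so (E) holds.

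For (N), choose an even $b\in\cS_0$ with $b(u_g)=1$ for all $g$. Consider the transpose of the $i$-th slot map of $(b,\dots,b)$. For basis modes $x_j$, it sends $u_gx_1\cdots x_m$ to a nonzero multiple of $u_{A_ig}x_1\cdots x_m$, plus terms with fewer modes. It therefore maps $\cA_0$ onto itself, and the slot map is injective.
\end{proof}

\section{Convolutions on qudits}\label{sec:qudit}

For a qudit of dimension $D$, there are no modes. The $u_g$ then form a \emph{nice error basis}, meaning a projective unitary representation of a group of order $D^2$ that is an orthonormal operator basis. Define the characteristic function by $\Xi_\rho(g)=\Tr[\rho u_g]$.

If $G$ is abelian, the commutators of the $u_g$ define a nondegenerate alternating bicharacter. Then $G$ is an orthogonal sum of groups $\Z_d^2$. In a suitable basis, the $u_g$ are tensor products of the usual Weyl operators, up to phases; see~\cite{KR}.

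\begin{thm}[\bf The second law and convolution-multiplication duality]\label{thm:qudit}
Let $U$ be a unitary on $(\C^D)^{\ot K}$ that obeys {\rm(E)}. The following are equivalent.
\begin{enumerate}[(1)]
\item Condition {\rm(N)} holds.
\item For all input states, $H(\boxtimes(\rho_1,\dots,\rho_K))\ge\max_iH(\rho_i)$.
\item There are a nice error basis, commuting automorphisms $A_i$ of its group, and phases $c(g)$, such that
\[
\Xi_{\boxtimes(\rho_1,\dots,\rho_K)}(g)=c(g)\prod_i\Xi_{\rho_i}(A_ig)\;.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} gives (1)$\Rightarrow$(3). Under (3), the output is $I/D$ whenever one input is $I/D$. Each one-input channel is then unital, and unital channels do not decrease entropy. This gives (2).

Assume (2), and fix $i$. Again the output is $I/D$ if $\rho_i=I/D$. By linearity, $\tau(\Delta(x)y)=\tau(x)\tau(y)$ for every $y$ that acts on the factors other than $i$, where $\tau$ denotes normalized traces. As $x$ and $y$ run over orthonormal bases, the $D^{2K}$ products $\Delta(x)y$ are therefore orthonormal. So they span all operators. If $f=\Tr[X\,\cdot\,]$ violates (N) in slot $i$, then $\tau(\Delta(x)yX^{(i)})=0$ for all $x,y$. Hence $X=0$.
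\end{proof}

\begin{cor}[\bf Uniqueness in prime dimension]\label{cor:prime}
Let $d$ be an odd prime. In a suitable basis, every two-input convolution on a qudit of dimension $d$ has the form
\[
\rho\boxtimes\sigma=(C_1\rho C_1^\dag)\boxtimes_{\rm BGJ}(C_2\sigma C_2^\dag)\;.
\]
Here $C_1,C_2$ are Clifford unitaries, and $\boxtimes_{\rm BGJ}$ is the convolution of~\cite{BGJ} for an invertible parameter matrix with no zero entry. If $\boxtimes$ is commutative, one can take $C_1=C_2$ and the Hadamard convolution of~\cite{BGJ}.
\end{cor}

\begin{proof}
A group of order $d^2$ is abelian. So we may take the $u_g$ to be the symmetrically ordered Weyl operators $w(p,q)$. Since $\Delta$ is a homomorphism, $\det A_1+\det A_2=1$ and $c$ is a character. Put $a=\det A_1$, so that $a\ne0,1$. Write
\[
A_1=M_1\diag(a,1)\;,\qquad A_2=M_2\diag(1-a,1)\;,\qquad M_i\in SL_2(\Z_d)\;.
\]
Each $M_i$ is implemented by a Clifford unitary~\cite{Gross}. The character $c$ is absorbed by Weyl operators on the inputs. What remains is $w(p,q)\mapsto w(ap,q)\ot w((1-a)p,q)$. This is the convolution of~\cite{BGJ} with parameter matrix $\left[\begin{smallmatrix}1&1\\a-1&a\end{smallmatrix}\right]$.

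In the commutative case $A_1=A_2$ and $a=1/2$, which gives the Hadamard convolution. As $d$ is odd, $c$ can be divided equally between the inputs.
\end{proof}

\begin{thm}[\bf Admissible dimensions]\label{thm:dim}
A qudit of dimension $D$ has a convolution with $K$ inputs if and only if $K$ is odd or $D\not\equiv2\pmod4$. It has a commutative one if and only if $\gcd(K,D)=1$.
\end{thm}

\begin{proof}
Let $s_1,\dots,s_K$ be nonzero elements of a finite field with sum $1$. The permutation
\[
U|x_1,\dots,x_K\rangle=\Big|\sum_is_ix_i\,,\ x_2-x_1,\dots,x_K-x_1\Big\rangle
\]
satisfies $\Delta(X^a)=(X^a)^{\ot K}$ and $\Delta(Z^b)=\bigotimes_iZ^{s_ib}$, where $X^a,Z^b$ are the shift and phase operators. So it defines a convolution. Such $s_i$ exist unless the field is $\mathbb F_2$ and $K$ is even. If $K$ is invertible in the field, the choice $s_i=1/K$ is commutative. Tensor products over the prime powers in $D$ prove both existence statements.

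For necessity, let $P$ be a Sylow $p$-subgroup of $G$, where $p$ divides $D$. The restriction of $u$ to $P$ cannot be rescaled to a linear representation. Otherwise its character would vanish off the identity, and $|P|$ would divide $D$. But $|P|$ is the largest power of $p$ dividing $D^2$.

Suppose that $D\equiv2\pmod4$ and $p=2$, so that $|P|=4$. Commuting $u_g$ could be rescaled to a linear representation. Hence $P\cong\Z_2^2$, and $u_g,u_{g'}$ anticommute for distinct nonidentity $g,g'\in P$. The same holds in each Sylow subgroup $A_iP$. Applying \eqref{eq:group} gives $-1=(-1)^K$, so $K$ is odd.

Now suppose that the convolution is commutative. Then all the $A_i$ equal one automorphism $A$. The class $\omega\in H^2(G,U(1))$ of the representation satisfies $\omega=(A^*\omega)^K$, by \eqref{eq:group}. Since $\omega$ and $A^*\omega$ have the same finite order, that order is coprime to $K$. For each prime $p$ dividing $D$, the restriction of $\omega$ to $P$ is a nontrivial element of the $p$-group $H^2(P,U(1))$. So $p$ divides the order of $\omega$, and $p$ does not divide $K$.
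\end{proof}

Thus no unitary, Clifford or not, gives a two-input convolution on a qubit. The same is true in dimension six. There a perfect tensor exists~\cite{Rather}, so the entropy inequality alone is attainable.

The exchange law concerns only the retained output. Its version for the whole gate singles out the stabilizer formalism.

\begin{thm}[\bf Recognition of Clifford gates]\label{thm:cliff}
Let $U$ be a unitary on $\C^D\ot\C^D$ such that $H(\rho\boxtimes\sigma)\ge\max\{H(\rho),H(\sigma)\}$ for all states. Suppose that $U_{12}U_{34}$ commutes with $U_{13}U_{24}$, up to a phase. Then $U$ is Clifford for some identification $\C^D\cong\C^{d_1}\ot\cdots\ot\C^{d_m}$, used on both factors.
\end{thm}

\begin{proof}
Put $\Delta'(x)=U^\dag(I\ot x)U$. Conjugate an operator on system $1$ by the two orderings of the circuit. This gives (E), so Theorem~\ref{thm:qudit} applies. Doing the same on system $2$ gives
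\[
(\Delta'_{12}\ot\Delta'_{34})\circ\Delta=(\Delta_{13}\ot\Delta_{24})\circ\Delta'\;,
\]
where the subscripts show where the images act. On $u_g$, the left side is a product across the cut $12|34$. Write $\Delta'(u_g)=\sum_{k,l}\lambda_{kl}\,u_k\ot u_l$. The right side is
\[
\sum_{k,l}\lambda_{kl}\,c(k)c(l)\,(u_{A_1k}\ot u_{A_1l})_{12}\ot(u_{A_2k}\ot u_{A_2l})_{34}\;.
\]
This is a Schmidt decomposition, so exactly one $\lambda_{kl}$ is nonzero. Therefore $U$ normalizes the group of the $u_k\ot u_l$, up to phases, and $g\mapsto(k,l)$ is an injective homomorphism.

The operator $\Delta'(u_g)$ commutes with every $u_{A_1g'}\ot u_{A_2g'}$. As the $A_i$ are onto, $k$ and $l$ are central in $G$. So $G$ embeds in an abelian group. The $u_g$ are then Weyl operators, and $U$ is Clifford.
\end{proof}

The key unitaries of~\cite{BGJ} satisfy the commutation hypothesis. The two circuits multiply a $2\times2$ array of basis labels by a matrix, one on the left and one on the right.

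\section{The central limit theorem}\label{sec:clt}

Fix a convolution, with $G$ and $W$ as in Theorem~\ref{thm:main}. Call an even state $\rho$ \emph{admissible} if $\Tr[\rho h^m]<\infty$ for all $m$, and $\Tr[\rho x]=0$ for all $x\in W$. Polynomials in the modes then have expectation values. Convolution preserves admissibility, by \eqref{eq:modes} and conservation of energy.

For $g\in G$ and $x_j\in W$, put
\[
\Xi_\rho(g;x_1,\dots,x_m)=\Tr[\rho\,u_gx_1\cdots x_m]\;.
\]
Let $\Wick_\rho(x_1,\dots,x_m)$ be the sum over pairings of the products of $\Tr[\rho x_jx_l]$, with $j<l$ and with fermionic signs. The following definition extends the mean state of~\cite{BGJ}.

\begin{Def}[\bf Gaussian state]
For admissible $\rho$, define
\[
\Xi^{\cM}_\rho(g;x_1,\dots,x_m)=
\begin{cases}
\Xi_\rho(g)\Wick_\rho(x_1,\dots,x_m)\;,&|\Xi_\rho(g)|=1\;,\\
0\;,&|\Xi_\rho(g)|<1\;.
\end{cases}
\]
The state $\rho$ is Gaussian if $\Xi_\rho=\Xi^{\cM}_\rho$.
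\end{Def}

For trivial $G$, these are the centered quasi-free states. For a qudit, the $g$ with $|\Xi_\rho(g)|=1$ form a subgroup, on which $\overline{\Xi_\rho(g)}\,u_g$ is a linear representation. A Gaussian state is the normalized projection onto its invariant vectors. For Weyl operators, these are the minimal stabilizer-projection states of~\cite{BGJ}.

\begin{thm}[\bf Central limit theorem for all convolutions]\label{thm:clt}
Let $\rho_0=\rho$ be admissible, and let $\rho_{n+1}=\boxtimes(\rho_n,\dots,\rho_n)$. For all $g\in G$ and $x_1,\dots,x_m\in W$,
\[
\Xi_{\rho_n}(g;x_1,\dots,x_m)-\Xi^{\cM}_{\rho_n}(g;x_1,\dots,x_m)\longrightarrow0\;,
\]
exponentially fast in $n$. In particular, every admissible state fixed by self-convolution is Gaussian.
\end{thm}

\begin{proof}
We may take the $x_j$ from the basis in \eqref{eq:modes}. After $n$ rounds, $x_j$ becomes $\sum_ws_w(x_j)x_j^{(w)}$, and $u_g$ becomes a phase times $\bigotimes_wu_{A_wg}$. Here $w$ runs over words of length $n$, and $s_w,A_w$ are the products over the letters of $w$. We have $\sum_w|s_w(x_j)|^2=1$ and $|s_w(x_j)|\le\theta^n$, for some $\theta<1$. For each $n$ there are two cases.

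Suppose that $|\Xi_{\rho_n}(g)|=1$. Then $\rho_nu_g=\Xi_{\rho_n}(g)\rho_n$, so it suffices to treat $g=1$. We use the method of moments~\cite{GvW}. Both the moment and its Wick expression are sums over $w_1,\dots,w_m$ of $\prod_js_{w_j}(x_j)$, times bounded coefficients. The coefficients vanish if some word occurs exactly once. They agree if every word that occurs does so exactly twice. In all remaining terms, each word occurs at least twice and some word occurs at least three times. By the Cauchy--Schwarz inequality, these terms sum to $O(\theta^n)$.

Suppose instead that $|\Xi_{\rho_n}(g)|<1$. Then $|\Xi_\rho(A_wg)|\le1-\eta$ for some word $w$, where $\eta\in(0,1)$ depends only on $\rho$, since $G$ is finite. Let $q$ be a common multiple of the orders of the $A_i$. Some letter occurs at least $n/K$ times in $w$. Replacing any $q$ of these occurrences by one other letter leaves $A_w$ unchanged. So at least $N_n=2^{\lfloor n/(Kq)\rfloor}$ words $w'$ have $A_{w'}=A_w$. Each of the $K^{nm}$ terms of the moment places modes on at most $m$ factors. The moment is therefore $O\big(K^{nm}(1-\eta)^{N_n}\big)$, which decays faster than exponentially.
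\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Convolutions with a nonabelian error group}

Let $p$ be an odd prime, and let $R$ be a finite nilpotent associative algebra over $\mathbb F_p$. The set $1+R$ is a multiplicative group, and it is closed under midpoints. On the qudit $\ell^2(1+R)$, define
\begin{equation}\label{eq:exotic}
U|x,y\rangle=\Big|\,\frac{x+y}2\,,\ x^{-1}y\,\Big\rangle\;.
\end{equation}
This permutes the basis, since $(x+y)/2=x\,(1+x^{-1}y)/2$.

\begin{prop}\label{prop:exotic}
The unitary \eqref{eq:exotic} is order-independent. If $R^2\ne0$, its error group is nonabelian, and $U$ cannot be made Clifford by separate unitaries on its two inputs and two outputs.
\end{prop}

\begin{proof}
For $a\in1+R$ and a linear form $\xi$ on $R$, put
\[
\lambda_a|x\rangle=|ax\rangle\;,\qquad Z_\xi|x\rangle=e^{2\pi i\,\xi(x-1)/p}|x\rangle\;.
\]
The $Z_\xi\lambda_a$ form an orthonormal operator basis, and
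\[
\Delta(Z_\xi\lambda_a)=(Z_{\xi/2}\lambda_a)\ot(Z_{\xi/2}\lambda_a)\;.
\]
Two rounds send each basis element to a fourth tensor power, which proves order independence. By Lemma~\ref{lem:ground}, these operators are the $u_g$, up to phases.

For $a=1+b$, the operator $\lambda_a^{-1}Z_\xi\lambda_a$ is a multiple of $Z_{\xi+\xi(b\,\cdot)}$. So $G$ is nonabelian if $R^2\ne0$. If $U$ were locally equivalent to a Clifford unitary, there would be an operator basis whose elements commute up to phases and are sent by $\Delta$ to tensor products. By Lemma~\ref{lem:ground}, this basis would be $\{u_g\}$ up to scalars, and $G$ would be abelian.
\end{proof}

The groups here are instances of a construction of Etingof and Gelaki~\cite{EG}. The algebra $R=t\,\mathbb F_3[t]/(t^3)$ gives a new convolution on two qutrits.

For any character $\vartheta$ of $1+R$, the vector $\sum_x\vartheta(x)|x\rangle$ defines a Gaussian state, and so does each basis vector $|x\rangle$. Take $p\ge5$ and $R=t\,\mathbb F_p[t]/(t^4)$, and write $x=1+x_1t+x_2t^2+x_3t^3$. The coefficient of $t^3$ in $\log x$ gives the character
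\[
\vartheta(x)=\exp\Big(\frac{2\pi i}{p}\big(x_3-x_1x_2+3^{-1}x_1^3\big)\Big)\;.
\]
So a cubic phase state, which has magic in the usual sense, is Gaussian for this convolution.

\subsection{Necessity of the hypotheses}

The identity on $\cH\ot\cH$ obeys (E) on every system, so (N) cannot simply be dropped. The partial swap $(I+i\,\mathrm{SWAP})/\sqrt2$ on two qubits obeys (N), but it is not a convolution, by Theorem~\ref{thm:dim}. So (E) is needed.

Energy conservation is also needed in infinite dimension. Take $\ell^2(\mathbb N_0)$ with trivial parity, and define
\[
U|x,y\rangle=|\min(x,y)\rangle\ot|x-y\rangle\;\in\;\ell^2(\mathbb N_0)\ot\ell^2(\Z)\;.
\]
The unilateral shift $V$ generates all bounded operators, and $\Delta(V)=V\ot V$. Hence $U$ is order-independent. However, the output is $|0\rangle$ whenever one input is $|0\rangle$. This is impossible in the presence of a bosonic mode satisfying \eqref{eq:modes}, because displacing the other input would displace that mode of the output.

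\section{Conclusion and open problems}

For systems with finitely many states below each energy, conservation of energy and order independence leave only bosons, fermions, and finite error groups. The beam splitter and the discrete convolution of~\cite{BGJ} are thus solutions of one equation, and Theorem~\ref{thm:main} gives the form of every solution. Several questions remain.

(1) Does a similar classification hold for Hamiltonians with continuous spectrum? What condition should replace energy conservation, in order to include the continuous-variable amplifier?

(2) Is the qudit classification stable? Specifically, is a gate that nearly satisfies the hypotheses of Theorem~\ref{thm:cliff} close to a Clifford gate, with a bound independent of $D$?

(3) Which finite groups occur? Theorem~\ref{thm:main} reduces this to a question about automorphisms of the index groups of nice error bases. We have not listed those groups.

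\begin{thebibliography}{99}

\bibitem{Aniello} P.~Aniello, \emph{A class of stochastic products on the convex set of quantum states}, arXiv:1903.11369.

\bibitem{AW} H.~Araki and E.~J.~Woods, \emph{Complete Boolean algebras of type I factors}, Publ. Res. Inst. Math. Sci. 2 (1966).

\bibitem{ADO} K.~Audenaert, N.~Datta, and M.~Ozols, \emph{Entropy power inequalities for qudits}, J. Math. Phys. 57 (2016).

\bibitem{BL} A.~Bauer and S.~Lloyd, \emph{Quadratic tensors as a unification of Clifford, Gaussian, and free-fermion physics}, arXiv:2601.15396.

\bibitem{BCZ} R.~Bistro\'n, J.~Czartowski, and K.~\.Zyczkowski, \emph{Quantum convolutional channels and multiparameter families of 2-unitary matrices}, arXiv:2312.17719.

\bibitem{Bruck} R.~H.~Bruck, \emph{Some results in the theory of quasigroups}, Trans. Amer. Math. Soc. 55 (1944).

\bibitem{BGJ} K.~Bu, W.~Gu, and A.~Jaffe, \emph{Discrete quantum Gaussians and central limit theorem}, arXiv:2302.08423.

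\bibitem{BGJtest} K.~Bu, W.~Gu, and A.~Jaffe, \emph{Stabilizer testing and magic entropy via quantum Fourier analysis}, arXiv:2306.09292.

\bibitem{CH} C.~D.~Cushen and R.~L.~Hudson, \emph{A quantum-mechanical central limit theorem}, J. Appl. Probab. 8 (1971).

\bibitem{EH} B.~Eckmann and P.~J.~Hilton, \emph{Group-like structures in general categories I}, Math. Ann. 145 (1962).

\bibitem{EG} P.~Etingof and S.~Gelaki, \emph{A method of construction of finite-dimensional triangular semisimple Hopf algebras}, Math. Res. Lett. 5 (1998).

\bibitem{GvW} N.~Giri and W.~von Waldenfels, \emph{An algebraic version of the central limit theorem}, Z. Wahrsch. Verw. Gebiete 42 (1978).

\bibitem{Goodarzi} M.~M.~Goodarzi, \emph{Submodularity of entropy under quantum convolution}, arXiv:2609.40211.

\bibitem{Gross} D.~Gross, \emph{Hudson's theorem for finite-dimensional quantum systems}, J. Math. Phys. 47 (2006).

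\bibitem{Hudson} R.~L.~Hudson, \emph{A quantum-mechanical central limit theorem for anti-commuting observables}, J. Appl. Probab. 10 (1973).

\bibitem{KR} A.~Klappenecker and M.~R\"otteler, \emph{Beyond stabilizer codes I: Nice error bases}, IEEE Trans. Inform. Theory 48 (2002).

\bibitem{Knill} E.~Knill, \emph{Non-binary unitary error bases and quantum codes}, arXiv:quant-ph/9608048.

\bibitem{Kostant} B.~Kostant, \emph{Graded manifolds, graded Lie theory, and prequantization}, Lecture Notes in Math. 570, Springer, 1977.

\bibitem{KT} Y.~Krasnov and V.~G.~Tkachev, \emph{Medial and isospectral algebras}, arXiv:2210.08245.

\bibitem{MM} J.~W.~Milnor and J.~C.~Moore, \emph{On the structure of Hopf algebras}, Ann. of Math. 81 (1965).

\bibitem{Murdoch} D.~C.~Murdoch, \emph{Structure of abelian quasi-groups}, Trans. Amer. Math. Soc. 49 (1941).

\bibitem{Rather} S.~A.~Rather, A.~Burchardt, W.~Bruzda, G.~Rajchel-Mieldzio\'c, A.~Lakshminarayan, and K.~\.Zyczkowski, \emph{Thirty-six entangled officers of Euler: Quantum solution to a classically impossible problem}, Phys. Rev. Lett. 128 (2022).

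\bibitem{Toyoda} K.~Toyoda, \emph{On axioms of linear functions}, Proc. Imp. Acad. Tokyo 17 (1941).

\end{thebibliography}

\end{document}
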